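# A linear-time exact projection for singular Stokes problems and pressure-robust iterative solution on unstructured meshes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The lowest-order weak Galerkin approximation of Stokes flow is considered on a fixed Lipschitz polygon or polyhedron. We construct a projection onto the discretely divergence-free velocities that is exact, uniformly bounded in the energy norm, and applicable in $O(N)$ operations on every shape-regular simplicial mesh with $N$ elements. Neither quasi-uniformity nor a mesh hierarchy is needed. Operations are counted in exact arithmetic, after an $O(N\log N)$ setup.

The projection yields a conjugate gradient method for the rank-one regularized system, with $O(N)$ work per step. Every iterate satisfies the discrete continuity equation, and no velocity iterate is affected by gradient forces. The velocity error decays geometrically, with rate and constant independent of the mesh, viscosity, time step, regularization, and pressure. In contrast, on fine meshes of the unit square, MINRES and GMRES with the standard block preconditioners and zero initial guess can need order $\log(1/\mu)$ steps to halve the velocity error, where $\mu$ is the viscosity.

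**Keywords:** Stokes flow, Pressure-robustness, Right inverse of the divergence, Preconditioning, Weak Galerkin.

**Mathematics Subject Classification (2020):** 65N30, 65F08, 65F10, 65N55, 76D07

## 1 Introduction

We ask whether an iterative Stokes solver of optimal cost can retain the mass conservation and pressure-robustness of the discretization. Let $\Omega\subset\mathbb R^d$ ($d=2,3$) be a bounded, connected polygon or polyhedron whose boundary is locally a Lipschitz graph. The problem is

$$
\mu(\sigma\mathbf u-\Delta\mathbf u)+\nabla p=\mathbf f,\quad \nabla\cdot\mathbf u=0\quad\text{in }\Omega,\qquad \mathbf u=\mathbf g\quad\text{on }\partial\Omega, \tag{1.1}
$$

with $\mu>0$ and $\sigma\ge0$. Steady flow corresponds to $\sigma=0$, and an implicit time step to $\sigma=1/(\mu\Delta t)$. The pressure is determined up to a constant. Adding a gradient to $\mathbf f$ does not change $\mathbf u$, and a discretization with the same invariance is called pressure-robust [14].

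Krylov methods with block Schur complement preconditioners are the standard solvers [21]. Huang and Wang [13] applied them to a pressure-robust weak Galerkin (WG) scheme after removing the singularity by a rank-one regularization. For quasi-uniform meshes and exact solves with the velocity block, they gave residual bounds independent of $h$ and $\mu$, with a logarithmic loss for regularizations such as pinning.

Those bounds concern the unknowns $(\mu\mathbf u_h,p_h)$. The resulting bound for the velocity contains $\|p_h\|/\mu$, which is the kind of dependence that the discretization was designed to remove. Proposition 2.1 below shows that this loss actually occurs. The iterates also fail to conserve mass in general.

Both defects disappear if one has a right inverse of the discrete divergence that is exact, uniformly bounded, and cheap. Earlier constructions give parts of this.

- Spanning trees give exact inverses at linear cost; see Boon [2] and the references there. They can send a flux of order one through a single facet, so they are not uniformly bounded. Preceding a tree correction by $O(\log N)$ steps of an optimal solver restores boundedness on quasi-uniform meshes, at cost $O(N\log N)$ per application.
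- Discrete Bogovskiĭ operators were constructed by Guzmán, Hirani, Liu, and Potu [11], who do not study boundedness. Higher-order versions are given in [12].
- On nested meshes, local solves level by level give exact $H(\mathrm{div})$ fluxes [6, 19]. There are also multigrid methods that work with divergence-free velocities [4, 15] or are robust with respect to a divergence penalty [20]. All of these use a mesh hierarchy.

In this work we obtain the three properties together on arbitrary shape-regular meshes (Theorem 3.3 and Proposition 3.4). To our knowledge, this is the first such construction. The associated projection is bounded uniformly in $\sigma$ and in Muckenhoupt-weighted gradient norms. It turns a preconditioner for the unconstrained velocity block into one for the constrained problem, at linear extra cost and with a bounded loss in the condition number.

We also construct a linear-cost preconditioner for that block. This gives a complete solver with the properties stated in the abstract (Theorem 4.3). The constants depend only on $\Omega$ and the shape-regularity of the mesh.

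The main device is to move the mass of each element into the interior along a cone, through dyadic spline grids unrelated to the mesh. Scales much finer than an element act strictly inside it. They do not affect any facet integral and can be discarded without error.

Several ingredients are borrowed. Cone-supported kernels go back to Bogovskiĭ [1], and the simultaneous boundedness of his operator in two norms was used for preconditioning analysis in [17]. Coordinatewise integration of splines is familiar from divergence-free wavelets [16]. The evaluation scheme resembles the fast multipole method [10]. The velocity preconditioner combines the BPX and auxiliary space methods [3, 9, 23], and conjugate gradients on a constraint space is classical [8].

Section 2 describes the discrete problem and the lower bound. Section 3 constructs the projection, Section 4 analyzes the solver, and Section 5 gives further consequences. Section 6 contains conclusions, and the appendix proves the lower bound.

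## 2 Weak Galerkin discretization

Let $\mathcal T_h$ be a conforming, shape-regular simplicial mesh with $N$ closed elements $K$ of diameter $h_K$. We write $h$ for the function equal to $h_K$ on $K$, and $\|\cdot\|$ for the $L^2$ norm. Constants in $\lesssim$, $\simeq$, and $O(\cdot)$ depend only on $\Omega$, the shape-regularity, and fixed polynomial degrees. Standard operations on real numbers, including comparison and rounding, are exact and have unit cost.

Elements sharing a vertex are boundedly many and are linked through facets, so their sizes are comparable. Thus $h$ is comparable to a continuous piecewise linear function with bounded gradient. Since the inner and Euclidean distances in $\Omega$ are comparable, there is $C_0\ge1$ with

$$
h_K\le C_0\big(h_{K'}+\operatorname{dist}(K,K')\big),\qquad K,K'\in\mathcal T_h. \tag{2.1}
$$

### 2.1 The regularized system

We use the scheme of [13]; see also [18]. A velocity $\mathbf v\in\mathbf V_h^0$ consists of a constant vector $\mathbf v_K$ on each element and $\mathbf v_e$ on each facet, with $\mathbf v_e=0$ on $\partial\Omega$. The weak gradient of a component $v$ lies in the Raviart–Thomas space $RT_0(K)$ and satisfies

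$$
(\nabla_wv,\boldsymbol\tau)_K=\sum_{e\subset\partial K}(v_e,\boldsymbol\tau\cdot\mathbf n)_e-(v_K,\nabla\cdot\boldsymbol\tau)_K,\qquad\boldsymbol\tau\in RT_0(K).
$$

Let $\Lambda\mathbf v$ be the Raviart–Thomas field with normal components $\mathbf v_e\cdot\mathbf n_e$. The weak divergence is $\nabla_w\cdot\mathbf v=\nabla\cdot\Lambda\mathbf v$, which equals the element average of the trace of $\nabla_w\mathbf v$. Identifying functions with coefficient vectors, define $M=\operatorname{diag}(|K|)$ and

$$
\mathbf v^TA_\sigma\mathbf v=\|\nabla_w\mathbf v\|^2+\sigma\|\Lambda\mathbf v\|^2,\qquad A=A_0,\qquad (B\mathbf v)_K=\int_K\nabla_w\cdot\mathbf v .
$$

With $\mathbf 1=N^{-1/2}(1,\dots,1)^T$ we have $\mathbf 1^TB=0$. Moreover, $\|B\mathbf v\|_{M^{-1}}\le\sqrt d\,\|\mathbf v\|_A$.

Choose $\rho>0$ and a unit vector $\mathbf w$ with $\gamma=\mathbf w^T\mathbf 1\ne0$. The regularized system of [13], with the time-step term added, is

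$$
\begin{bmatrix}\mu A_\sigma&-B^T\\-B&-\frac\rho\mu\mathbf w\mathbf w^T\end{bmatrix}
\begin{bmatrix}\mathbf u_h\\ p_h\end{bmatrix}=
\begin{bmatrix}\mathbf b_1\\ \mathbf b_2\end{bmatrix}. \tag{2.2}
$$

Here $\mathbf v^T\mathbf b_1$ is $(\mathbf f,\Lambda\mathbf v)$ plus terms involving $\mathbf g$. The vector $\mathbf b_2$ contains the discrete boundary fluxes, which need not sum to zero. As observed in [13], the second block equation is equivalent to

$$
-B\mathbf u_h=\tilde{\mathbf b}_2:=\mathbf b_2-\frac{\mathbf 1^T\mathbf b_2}{\gamma}\mathbf w,\qquad
\mathbf w^Tp_h=-\frac{\mu\,\mathbf 1^T\mathbf b_2}{\rho\gamma}. \tag{2.3}
$$

Note that $\mathbf 1^T\tilde{\mathbf b}_2=0$. Replacing $\mathbf f$ by $\mathbf f+\nabla\psi$, with $\psi\in H^1(\Omega)$, replaces $\mathbf b_1$ by $\mathbf b_1-B^T\psi_h$, where $\psi_h$ is the vector of element averages.

For $\mathbf z\in H_0^1(\Omega)^d$, let $Q_h\mathbf z\in\mathbf V_h^0$ consist of its element and facet averages. Integration by parts shows that $\nabla_wQ_h\mathbf z$ is the elementwise $L^2$ projection of $\nabla\mathbf z$ onto $RT_0(K)^d$. Likewise, $\nabla_w\cdot Q_h\mathbf z$ is the element average of $\nabla\cdot\mathbf z$.

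Put $\|\mathbf v\|_{0,K}^2=h_K^d(|\mathbf v_K|^2+\sum_{e\subset\partial K}|\mathbf v_e|^2)$ and $\|h^{-1}\mathbf v\|_0^2=\sum_Kh_K^{-2}\|\mathbf v\|_{0,K}^2$. Scaling and the trace inequality give

$$
\|\nabla_w\mathbf v\|_K^2\simeq h_K^{d-2}\sum_{e\subset\partial K}|\mathbf v_e-\mathbf v_K|^2,\qquad
\|\Lambda\mathbf v\|_K^2\simeq h_K^d\sum_{e\subset\partial K}(\mathbf v_e\cdot\mathbf n_e)^2, \tag{2.4}
$$

$$
\|\mathbf v\|_{0,K}\lesssim\|\Lambda\mathbf v\|_K+h_K\|\nabla_w\mathbf v\|_K,\qquad
\|Q_h\mathbf z\|_{0,K}\lesssim\|\mathbf z\|_K+h_K\|\nabla\mathbf z\|_K. \tag{2.5}
$$

The first bound in (2.5) uses that $\Lambda$ reproduces constants.

### 2.2 Loss of pressure-robustness with block preconditioning

For $\sigma=0$ and the unknowns $(\mu\mathbf u_h,p_h)$, the matrix and preconditioners of [13] are

$$
\mathcal A=\begin{bmatrix}A&-B^T\\-B&-\rho\mathbf w\mathbf w^T\end{bmatrix},\qquad
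\mathcal P_d=\begin{bmatrix}A&0\\0&\hat S\end{bmatrix},\qquad
\mathcal P_t=\begin{bmatrix}A&0\\-B&-\hat S\end{bmatrix},
$$

where $\hat S=M$ or $\hat S=M+\rho\mathbf w\mathbf w^T$.

**Proposition 2.1.** *Let $\Omega=(0,1)^2$, $\sigma=0$, $\mathbf g=0$, and let $\mathbf w=M\mathbf 1/|M\mathbf 1|$ be the mean-zero regularization. Fix $k\ge1$. On every sufficiently fine shape-regular mesh, and for every $\mu\le4^{-k-1}$, there is a smooth $\mathbf f$ with $\|\mathbf u_h\|_A=\|p_h\|=1$ and the following property. For $\mathcal P\in\{\mathcal P_d,\mathcal P_t\}$, every*

$$
(\mu\tilde{\mathbf u},\tilde p)\in\operatorname{span}\{(\mathcal P^{-1}\mathcal A)^i\mathcal P^{-1}(\mathbf b_1,0):0\le i<k\}
$$

*satisfies $\|\mathbf u_h-\tilde{\mathbf u}\|_A>1/2$.*

*Proof.* See Appendix A. ∎

The obstruction lies in the Krylov space itself. Changing the minimized norm or the stopping test cannot remove it.

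## 3 A linear-time right inverse of the divergence

We write $L^s_\omega$ for the weighted Lebesgue space with $1<s<\infty$ and $\omega$ in the Muckenhoupt class of exponent $s$ on $\mathbb R^d$. Constants in weighted estimates may also depend on $s$ and the Muckenhoupt constant. The solver of Section 4 needs only $s=2$ and $\omega=1$.

We use two classical results [22]. The Cotlar–Stein lemma states that finite sums $\sum G_\ell$ are uniformly bounded on $L^2$ if $\|G_\ell G_n^*\|+\|G_\ell^*G_n\|\lesssim2^{-|\ell-n|}$. Also, the maximal operator $\mathcal M$ is bounded on $L^s_\omega$, and so is every $L^2$-bounded integral operator whose kernel satisfies $|G|\lesssim|x-y|^{-d}$ and $|\nabla_{x,y}G|\lesssim|x-y|^{-d-1}$.

### 3.1 Shifted spline kernels

Since $\Omega$ is Lipschitz, $\overline\Omega$ has a finite open cover $\{U_j\}$ with the following property. For each $j$ there are Cartesian coordinates and an open truncated cone $\Gamma_j$, with vertex $0$ and axis $\mathbf e_d$, such that $y+\Gamma_j\subset\Omega$ for all $y\in U_j\cap\overline\Omega$. Fix a subordinate nonnegative, piecewise linear partition of unity $\{\chi_j\}$.

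Choose an integer $L>3$ so large that the box

$$
Z=[-6,6]^{d-1}\times[L-3,\,2L+6]
$$

lies in each untruncated cone. Then choose the unit of length so small that $Z\subset\Gamma_j$. In the coordinates of chart $j$,

$$
y+2^{-\ell}Z\subset\Omega\qquad\text{for }y\in U_j\cap\overline\Omega,\ \ell\ge0. \tag{3.1}
$$

These choices depend only on $\Omega$. We now work in one chart. A *level-$\ell$ cube* is a dyadic cube of side $2^{-\ell}$ in its coordinates.

Let $\varphi\ge0$ be the quadratic B-spline with knots $0,1,2,3$. It has a Lipschitz derivative, and

$$
\int\varphi=1,\qquad\sum_{n\in\mathbb Z}\varphi(t-n)=1,\qquad\sum_{n\in\mathbb Z}(n+\tfrac32)\varphi(t-n)=t. \tag{3.2}
$$

For $n\in\mathbb Z^d$ put $\varphi_{\ell,n}(x)=\prod_i\varphi(2^\ell x_i-n_i)$. Define the one-dimensional kernels

$$
P_{\ell,i}(x_i,y_i)=2^\ell\sum_{n\in\mathbb Z}\varphi(2^\ell x_i-n-L\delta_{id})\,\varphi(2^\ell y_i-n),
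$$

$$
F_{\ell,i}(x_i,y_i)=\int_{-\infty}^{x_i}(P_{\ell,i}-P_{\ell-1,i})(t,y_i)\,dt .
$$

Let $P_\ell=\prod_iP_{\ell,i}$, and let $H_\ell(x,y)$ be the vector kernel with components

$$
(H_\ell)_i=\Big(\prod_{i'<i}P_{\ell,i'}\Big)\,F_{\ell,i}\,\Big(\prod_{i'>i}P_{\ell-1,i'}\Big).
$$

The divergence telescopes:

$$
\nabla_x\cdot H_\ell=P_\ell-P_{\ell-1}. \tag{3.3}
$$

By (3.2), $P_{\ell,i}$ has integral one in either variable. Hence $F_{\ell,i}(\cdot,y_i)$ is supported in the convex hull of the supports of its two integrands. Both $P_\ell$ and $H_\ell$ therefore vanish unless $x-y\in2^{-\ell}Z$. On level-$\ell$ cubes they are polynomials of degree at most three in each $x_i$ and at most two in each $y_i$. We use the same symbols for the integral operators.

**Lemma 3.1.** *For $1\le a\le b$, the operator $T=\sum_{\ell=a}^bH_\ell$ satisfies on $\mathbb R^d$, uniformly in $a$ and $b$,*

$$
\|\nabla Tq\|_{L^s_\omega}\lesssim\|q\|_{L^s_\omega},\qquad
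\|Tq\|\lesssim\|q\|_{H^{-1}(\mathbb R^d)},\qquad
\|Tq\|\lesssim2^{-a}\|q\|.
$$

*Proof.* We have $H_\ell(x,y)=2^{\ell(d-1)}H_0(2^\ell x,2^\ell y)$, where $H_0$ and its derivatives up to order two are bounded. Schur's test gives $\|H_\ell\|\lesssim2^{-\ell}$, and the third estimate follows.

Next, $\int F_{\ell,i}\,dy_i$ is constant, because its derivative in $x_i$ is $1-1=0$. By (3.2),

$$
\int x_iP_{\ell,i}(x_i,y_i)\,dx_i=y_i+2^{-\ell}L\delta_{id}.
$$

Integration by parts then gives $\int F_{\ell,i}\,dx_i=2^{-\ell}L\delta_{id}$. Thus $\int H_\ell\,dx$ and $\int H_\ell\,dy$ are both constant.

Let $G_\ell$ be a fixed first derivative, in $x$ or in $y$, of a fixed component of $H_\ell$. It follows that $\int G_\ell\,dx=\int G_\ell\,dy=0$. Moreover, $G_\ell$ is supported in $|x-y|\lesssim2^{-\ell}$, with $|G_\ell|\lesssim2^{\ell d}$ and $|\nabla_{x,y}G_\ell|\lesssim2^{\ell(d+1)}$. For $n\ge\ell$, the kernel of $G_\ell G_n^*$ is

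$$
\int\big(G_\ell(x,z)-G_\ell(x,y)\big)G_n(y,z)\,dz .
$$

It is $O(2^{\ell d}2^{\ell-n})$ and is supported in $|x-y|\lesssim2^{-\ell}$. Schur's test gives $\|G_\ell G_n^*\|\lesssim2^{\ell-n}$, and the same argument applies to $G_\ell^*G_n$.

By the Cotlar–Stein lemma, $\sum G_\ell$ is bounded on $L^2$. Summing the pointwise bounds over $2^{-\ell}\gtrsim|x-y|$ verifies the kernel conditions for boundedness on $L^s_\omega$.

Derivatives in $x$ give the first estimate. Derivatives in $y$ show that $T\partial_i$ is bounded on $L^2$. The second estimate follows on writing $q=q_0+\sum_i\partial_iq_i$ with $\sum_{i\ge0}\|q_i\|^2=\|q\|_{H^{-1}}^2$. ∎

### 3.2 Dyadic splines on an unstructured mesh

Fix $\kappa\ge1$, and let $\Omega_\ell$ be the union of the elements with $h_K\le\kappa2^{-\ell}$. We call $z=\sum_{\ell\ge0}z_\ell$ a *resolved sum* if each $z_\ell$ is continuous on $\mathbb R^d$, vanishes outside $\Omega_\ell$, and is a polynomial of coordinate degree at most three on every level-$\ell$ cube. The *moments* of a function are its integrals against polynomials of a fixed degree over all elements and facets.

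**Lemma 3.2.** *For fixed $\kappa$, resolved sums satisfy $\|h\nabla z\|\lesssim\|z\|$ and are described by $O(N)$ polynomial coefficients. After an $O(N\log N)$ setup, the map from these coefficients to the moments of $z$, and its transpose, cost $O(N)$ operations.*

*Proof.* Let $n_K$ be the least integer $n\ge0$ with $C_0(\kappa+\sqrt d)2^{-n}<h_K$. Then $2^{-n_K}\simeq h_K$. By (2.1), a level-$n_K$ cube that meets $K$ does not meet $\Omega_\ell$ for any $\ell\ge n_K$. On such a cube, $z$ is therefore the polynomial $\sum_{\ell\le n_K}z_\ell$.

Boundedly many of these cubes cover $K$, and every element that meets them has size comparable to $h_K$. The polynomial inverse inequality and bounded overlap give $\|h\nabla z\|\lesssim\|z\|$.

Let $\mathcal D_\ell$ be the set of level-$\ell$ cubes meeting some $K$ with $n_K\ge\ell$. It includes all level-$\ell$ cubes meeting $\Omega_\ell$. For $Q\in\mathcal D_\ell$, the cone property gives $|3Q\cap\Omega|\gtrsim2^{-\ell d}$, and (2.1) gives $h\lesssim2^{-\ell}$ on $3Q\cap\Omega$. Hence

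$$
\sum_\ell\#\mathcal D_\ell\lesssim\int_\Omega\ \sum_{\ell:\,2^\ell h(x)\lesssim1}2^{\ell d}\,dx\lesssim\int_\Omega h^{-d}\lesssim N. \tag{3.4}
$$

The set $\mathcal D_\ell$ consists of the parents of the cubes in $\mathcal D_{\ell+1}$ and the level-$\ell$ cubes meeting an element with $n_K=\ell$. These sets, with their parent and neighbor relations, can thus be built by sorting in $O(N\log N)$ operations.

Proceed from coarse to fine levels. On each $Q\in\mathcal D_\ell$, form $z_0+\dots+z_\ell$ by adding $z_\ell$ to the polynomial of the parent. By (3.4), this costs $O(N)$.

A moment on $K$ or one of its facets is then a sum of boundedly many polynomial integrals over intersections of a simplex with a half-open cube. Their weights are computed exactly during setup. The procedure is a linear computation with $O(N)$ steps, and reversing it applies the transpose at the same order of cost. ∎

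### 3.3 Construction of the right inverse

Let $\mathbb P_r(\mathcal T_h)$ denote the discontinuous piecewise polynomials of degree at most $r$, and put

$$
\|q\|_*=\sup_{0\ne\eta\in H^1(\Omega)}\frac{(q,\eta)}{\|\eta\|_{H^1(\Omega)}} .
$$

The following result does not depend on the choice of velocity element.

**Theorem 3.3.** *Fix $r\ge0$. For every shape-regular mesh of $\Omega$ there is a linear map $\mathcal R:\mathbb P_r(\mathcal T_h)\to H_0^1(\Omega)^d$ with the following properties.*

1. *If $\int_\Omega q=0$, then $(\nabla\cdot\mathcal Rq,\eta)=(q,\eta)$ for all $\eta\in\mathbb P_r(\mathcal T_h)$.*
2. *$\|\nabla\mathcal Rq\|_{L^s_\omega}\lesssim\|q\|_{L^s_\omega}$.*
3. *$\|\mathcal Rq\|+\|h\nabla\mathcal Rq\|\lesssim\|q\|_*$.*
4. *After an $O(N\log N)$ setup, the map from $q$ to the moments of $\mathcal Rq$, and its transpose, cost $O(N)$ operations.*

*Proof.* Superscripts $j$ refer to the charts.

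*Step 1: point masses.* Let $X_K\subset K$ be the affine image of a fixed $\mathbb P_r$-unisolvent set of interior points of the reference simplex. For a small constant $\varepsilon>0$, let $\ell_K$ be the least integer $\ell\ge0$ with

$$
\big(\sqrt d+\max_{z\in Z}|z|\big)2^{-\ell}\le\varepsilon h_K. \tag{3.5}
$$

Then $2^{-\ell_K}\simeq h_K$. For $y\in X_K$ define

$$
a_y=\sum_j\chi_j(y)P^j_{\ell_K}(\cdot,y).
$$

This function is nonnegative, has integral one, and is supported in the closed ball of radius $\varepsilon h_K$ about $y$. If $\{\eta_z\}_{z\in X_K}$ is the Lagrange basis, then $(a_y,\eta_z)=\delta_{yz}+O(\varepsilon)$.

Fix $\varepsilon$ so small that these balls lie in the interior of $K$ and this matrix is within $1/2$ of the identity in norm. There are then unique numbers $m_y$ with

$$
\sum_{y\in X_K}m_y(a_y,\eta)=(q,\eta)_K\quad\text{for all }\eta\in\mathbb P_r(K). \tag{3.6}
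$$

They satisfy $|m_y|\lesssim\|q\|_{L^1(K)}$ and $\sum_{y\in X_K}m_y=\int_Kq$.

*Step 2: transport to level zero.* Set

$$
\mathbf z^j=\sum_K\sum_{y\in X_K}\chi_j(y)m_y\sum_{\ell=1}^{\ell_K}H^j_\ell(\cdot,y). \tag{3.7}
$$

By (3.1), this Lipschitz field has compact support in $\Omega$. List as $\Phi_1,\dots,\Phi_I$ the level-zero B-splines of all charts whose closed supports lie in $\Omega$. Each has integral one, and the list depends only on $\Omega$. By (3.3) and (3.1),

$$
\sum_j\nabla\cdot\mathbf z^j=\sum_K\sum_{y\in X_K}m_ya_y-\sum_{i=1}^Ic_i\Phi_i . \tag{3.8}
$$

Here $c_i=\sum_K\sum_{y\in X_K}\chi_j(y)m_y\varphi^j_{0,n}(y)$ when $\Phi_i=\varphi^j_{0,n+L\mathbf e_d}$. Integrating (3.8) gives $\sum_ic_i=\int_\Omega q$.

*Step 3: the coarse correction.* There are Lipschitz, piecewise polynomial fields $\Psi_i$, compactly supported in $\Omega$ and independent of the mesh, with $\nabla\cdot\Psi_i=\Phi_i-\Phi_1$.

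To see this, join the two supports by a chain of closed boxes in $\Omega$ with overlapping interiors, and place a hat function of integral one in each overlap. It then suffices to treat a Lipschitz, piecewise polynomial function $f$ of integral zero supported in one box. In the coordinates of that box, take hat functions $\theta_\nu$ of integral one on its sides and put

$$
f_0=f,\qquad f_\nu=\theta_1(x_1)\cdots\theta_\nu(x_\nu)\int f\,dx_1\cdots dx_\nu .
$$

Since $f_d=0$, the field with components $\int_{-\infty}^{x_\nu}(f_{\nu-1}-f_\nu)$ has divergence $f$. It is Lipschitz, piecewise polynomial, and supported in the box.

Now define

$$
\mathcal Rq=\sum_j\mathbf z^j+\sum_ic_i\Psi_i .
$$

Its divergence is $\sum m_ya_y-(\int_\Omega q)\Phi_1$, so (3.6) proves property 1.

*Step 4: the gradient bound.* For $y\in X_K$, take the half-open level-$\ell_K$ cube of chart $j$ that contains $y$. On that cube, let $\zeta^j_y$ be the $L^2$ representer of evaluation at $y$ for polynomials of coordinate degree at most two. Extend it by zero. It is supported in $K$, has integral one, and satisfies $|\zeta_y^j|\lesssim|K|^{-1}$. Put

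$$
q^j=\sum_K\sum_{y\in X_K}\chi_j(y)m_y\zeta^j_y .
$$

On $K$ we have $|q^j|\lesssim|K|^{-1}\|q\|_{L^1(K)}\lesssim\mathcal Mq$, where $q$ is extended by zero.

For $\ell\le\ell_K$, the kernel $H^j_\ell(x,\cdot)$ is a polynomial of coordinate degree at most two on the chosen cube. Therefore $H_\ell^j\zeta_y^j=H_\ell^j(\cdot,y)$. For the same reason $c_i=(q^j,\varphi^j_{0,n})$. With $b=\max_K\ell_K$, we obtain

$$
\mathbf z^j=\sum_{\ell=1}^bH^j_\ell q^j-\sum_K\mathbf t^j_K,\qquad
\mathbf t^j_K=\sum_{\ell_K<\ell\le b}H^j_\ell(q^j1_K). \tag{3.9}
$$

By (3.5), each $\mathbf t_K^j$ is supported in the interior of $K$. These supports are disjoint, so Lemma 3.1 gives

$$
\|\nabla\mathbf z^j\|_{L^s_\omega}\lesssim\|q^j\|_{L^s_\omega}\lesssim\|q\|_{L^s_\omega}.
$$

Also, $|c_i|\lesssim\|q\|_{L^1}\lesssim\mathcal Mq(x)$ for every $x\in\Omega$. This bounds the coarse correction and proves property 2.

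*Step 5: the $L^2$ bound.* Let $b_K$ be the standard bubble function on $K$. Testing with $\eta=\sum_Kh_K^2b_Kq$ gives $\|hq\|\lesssim\|q\|_*$.

Since $\sum_{y\in X_K}m_y=\int_Kq$ and $\chi_j$ is Lipschitz,

$$
\Big|\int_K(q^j-\chi_jq)\Big|\lesssim h_K\|q\|_{L^1(K)} .
$$

Split $\eta\in H^1(\mathbb R^d)$ on $K$ into its average and the remainder. Poincaré's inequality yields

$$
|(q^j-\chi_jq,\eta)_K|\lesssim h_K\|q\|_K\|\eta\|_{H^1(K)} .
$$

Moreover, $|(q,\chi_j\eta)|\lesssim\|q\|_*\|\eta\|_{H^1}$. Summing over $K$, we find $\|q^j\|_{H^{-1}(\mathbb R^d)}\lesssim\|q\|_*$, and in particular $|c_i|\lesssim\|q\|_*$. By (3.9) and Lemma 3.1,

$$
\|\mathbf z^j\|\lesssim\|q^j\|_{H^{-1}(\mathbb R^d)}+\|hq\|\lesssim\|q\|_* .
$$

A term of level $\ell$ in (3.7) is supported in $\Omega$, within distance $O(2^{-\ell})$ of an element of size $O(2^{-\ell})$. By (2.1), that element and the support lie in $\Omega_\ell$ for a suitable constant $\kappa$. Thus $\mathbf z^j$ is a resolved sum, and Lemma 3.2 gives $\|h\nabla\mathbf z^j\|\lesssim\|\mathbf z^j\|$. Property 3 follows.

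*Step 6: the cost.* The numbers $m_y$ and $c_i$ cost $O(N)$. In each chart, and for each half-open cube $Q\in\mathcal D_\ell$, form

$$
\sum_{K:\,\ell_K\ge\ell}\ \sum_{y\in X_K\cap Q}\chi_j(y)m_y\,\eta(y),
$$

where $\eta$ runs through a basis of the polynomials of coordinate degree at most two. These sums are obtained from those of the children by adding the points with $\ell_K=\ell$. By (3.4), the total cost is $O(N)$.

The level-$\ell$ part of (3.7) on a cube is determined by the sums of boundedly many neighboring cubes. Lemma 3.2 then supplies the moments of $\mathbf z^j$. The moments of the fixed fields $\Psi_i$ are computed during setup. Reversing the computation applies the transpose. ∎

### 3.4 The projection

Take $r=0$ and define

$$
R\mathbf m=Q_h\mathcal R(M^{-1}\mathbf m)\quad(\mathbf m\in\mathbb R^N),\qquad\Pi=I-RB .
$$

**Proposition 3.4.** *If $\mathbf 1^T\mathbf m=0$, then $BR\mathbf m=\mathbf m$. The matrix $\Pi$ is a projection onto $\ker B$. For all $\sigma\ge0$,*

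$$
\|R\mathbf m\|_{A_\sigma}\lesssim(1+\sigma)^{1/2}\|\mathbf m\|_{M^{-1}},\qquad
\|\Pi\mathbf v\|_{A_\sigma}\lesssim\|\mathbf v\|_{A_\sigma}, \tag{3.10}
$$

*and $\|\nabla_w\Pi\mathbf v\|_{L^s_\omega}\lesssim\|\nabla_w\mathbf v\|_{L^s_\omega}$. After setup, each of $R$, $R^T$, $\Pi$, and $\Pi^T$ costs $O(N)$ operations.*

*Proof.* The identity $BR\mathbf m=\mathbf m$ follows from property 1 and the commuting property of $Q_h$. Since $\mathbf 1^TB=0$, it gives $B\Pi=0$. Clearly $\Pi=I$ on $\ker B$.

Write $q=M^{-1}\mathbf m$. On each element, $|\nabla_wQ_h\mathbf z|$ is bounded by a constant times the average of $|\nabla\mathbf z|$. Theorem 3.3, the maximal inequality, and (2.4)–(2.5) therefore give

$$
\|\nabla_wR\mathbf m\|_{L^s_\omega}\lesssim\|q\|_{L^s_\omega},\qquad\|\Lambda R\mathbf m\|\lesssim\|q\|_*\le\|q\|.
$$

For $\mathbf m=B\mathbf v$ we have $|q|\lesssim\mathcal M(|\nabla_w\mathbf v|)$. We also have $(q,\eta)=-(\Lambda\mathbf v,\nabla\eta)$, so $\|q\|_*\le\|\Lambda\mathbf v\|$. All the bounds follow, and the cost is given by property 4. ∎

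Since $\mathbf m^TR^TB^Tp=\mathbf m^Tp$ for all $\mathbf m\perp\mathbf 1$, the transpose recovers a pressure from its gradient. Together with duality and (3.10), this gives

$$
R^TB^Tp-p\in\operatorname{span}(\mathbf 1),\qquad
\inf_{c\in\mathbb R}\|R^TA_\sigma\mathbf v-c\|\lesssim(1+\sigma)^{1/2}\|\mathbf v\|_{A_\sigma}. \tag{3.11}
$$

## 4 Convergence analysis of conjugate gradients with projected preconditioning

### 4.1 A preconditioner for the velocity block

Use the coordinates of any one chart, and let $\ell_\sigma$ be the least $\ell\ge0$ with $4^\ell\ge\sigma$. For $\ell\ge\ell_\sigma$, *retain* $\varphi_{\ell,n}$ if its support lies in $\overline\Omega$ and meets an element with $h_K\le2^{-\ell}$. Define $E$ and the block diagonal matrix $D$ by

$$
E\mathbf c=Q_h\sum_{\text{retained}}2^{\ell(d-2)/2}\,\mathbf c_{\ell,n}\varphi_{\ell,n},\qquad\mathbf c_{\ell,n}\in\mathbb R^d,
$$

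$$
\mathbf y^TD\mathbf y=\|h^{-1}\mathbf y\|_0^2+\sigma\sum_Kh_K^d\sum_{e\subset\partial K}(\mathbf y_e\cdot\mathbf n_e)^2 .
$$

The blocks of $D$ have size $d\times d$. Put $C_\sigma=D^{-1}+EE^T$.

**Lemma 4.1.** *Uniformly in $\sigma\ge0$, we have $\mathbf v^TC_\sigma^{-1}\mathbf v\simeq\mathbf v^TA_\sigma\mathbf v$. After an $O(N\log N)$ setup, $C_\sigma$ costs $O(N)$ operations.*

*Proof.* By (2.1), combinations of retained splines are resolved sums for a fixed $\kappa$. The retained splines are listed by the recursion used for $\mathcal D_\ell$, since testing whether a box lies in the fixed polyhedron costs $O(1)$. Lemma 3.2 gives the cost.

For the equivalence we use the identity

$$
\mathbf v^TC_\sigma^{-1}\mathbf v=\min\{\mathbf y^TD\mathbf y+|\mathbf c|^2:\ \mathbf v=\mathbf y+E\mathbf c\} \tag{4.1}
$$

and the B-spline stability $\|\sum_na_n\varphi_{\ell,n}\|^2\simeq2^{-\ell d}\sum_n|a_n|^2$. If $\mathbf z_\ell$ and $\mathbf z_n$ are quadratic splines of levels $\ell\le n$, then

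$$
|(\nabla\mathbf z_\ell,\nabla\mathbf z_n)|=|(\Delta\mathbf z_\ell,\mathbf z_n)|\lesssim2^{\ell-n}\,(2^\ell\|\mathbf z_\ell\|)(2^n\|\mathbf z_n\|).
$$

With the Cauchy–Schwarz inequality, this shows that $\mathbf z=\sum_{\ell\ge\ell_\sigma}\mathbf z_\ell$ satisfies

$$
\|\nabla\mathbf z\|^2+\sigma\|\mathbf z\|^2\lesssim\sum_\ell4^\ell\|\mathbf z_\ell\|^2 . \tag{4.2}
$$

By (4.2), (2.5), and Lemma 3.2, we have $\|E\mathbf c\|_{A_\sigma}\lesssim|\mathbf c|$. By (2.4), $\|\mathbf y\|_{A_\sigma}^2\lesssim\mathbf y^TD\mathbf y$. Hence $\mathbf v^TA_\sigma\mathbf v\lesssim\mathbf v^TC_\sigma^{-1}\mathbf v$. It remains to find a stable decomposition of a given $\mathbf v$.

For each vertex $x$ choose an element $K_x$ containing it. Let $\mathbf z$ be the continuous piecewise linear field with $\mathbf z(x)=\mathbf v_{K_x}$ if $x$ is interior and $\sigma h_{K_x}^2\le1$, and $\mathbf z(x)=0$ otherwise.

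For a vertex $x$ of $K$, the quantity $h_K^{d-2}|\mathbf z(x)-\mathbf v_K|^2$ is bounded by a constant times the $A_\sigma$-energy of $\mathbf v$ on the elements containing $x$. If $\sigma h_{K_x}^2>1$, this follows from (2.5). Otherwise, apply (2.4) along a chain of elements ending at $K_x$, or at a boundary facet if $x\in\partial\Omega$. Using (2.5) also for the term $\sigma\|\mathbf z\|^2$, we get

$$
\|h^{-1}(\mathbf v-Q_h\mathbf z)\|_0^2+\|\nabla\mathbf z\|^2+\sigma\|\mathbf z\|^2\lesssim\|\mathbf v\|_{A_\sigma}^2 . \tag{4.3}
$$

Extend $\mathbf z$ by zero and let $J_\ell\mathbf z=\sum_n2^{\ell d}(\mathbf z,\varphi_{\ell,n})\varphi_{\ell,n}$. This operator is local and $L^2$-bounded, and it reproduces affine functions by (3.2). Split $\mathbf z$ at frequency $2^\ell$ and apply the Bramble–Hilbert lemma to the low-frequency part. The result is

$$
\sum_\ell4^\ell\|\mathbf z-J_\ell\mathbf z\|^2\lesssim\int\sum_\ell4^\ell\min\{1,16^{-\ell}|\xi|^4\}\,|\hat{\mathbf z}(\xi)|^2d\xi\lesssim\|\nabla\mathbf z\|^2 .
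$$

Let $\tilde J_\ell$ omit the splines whose supports are not contained in $\overline\Omega$. The omitted coefficients involve $\mathbf z$ only where $\delta=\operatorname{dist}(\cdot,\partial\Omega)\le3\sqrt d\,2^{-\ell}$. Hardy's inequality on Lipschitz domains gives

$$
\sum_\ell4^\ell\|(J_\ell-\tilde J_\ell)\mathbf z\|^2\lesssim\|\mathbf z/\delta\|^2\lesssim\|\nabla\mathbf z\|^2 .
$$

Set $\mathbf z_{\ell_\sigma}=\tilde J_{\ell_\sigma}\mathbf z$, and $\mathbf z_\ell=(\tilde J_\ell-\tilde J_{\ell-1})\mathbf z$ for $\ell>\ell_\sigma$. By the refinement relation, $\mathbf z_\ell$ is a combination of level-$\ell$ B-splines supported in $\overline\Omega$. Moreover, $\mathbf z=\sum_\ell\mathbf z_\ell$, and (4.3) with Poincaré's inequality gives

$$
\sum_\ell4^\ell\|\mathbf z_\ell\|^2\lesssim\|\nabla\mathbf z\|^2+(1+\sigma)\|\mathbf z\|^2\lesssim\|\mathbf v\|_{A_\sigma}^2 .
$$

Write $\mathbf z_\ell=\mathbf z_\ell'+\mathbf z_\ell''$, where $\mathbf z_\ell'$ collects the retained splines. By B-spline stability, both parts satisfy the same bound. Thus $Q_h\sum_\ell\mathbf z'_\ell=E\mathbf c$ with $|\mathbf c|\lesssim\|\mathbf v\|_{A_\sigma}$.

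On the support of $\mathbf z_\ell''$ we have $h>2^{-\ell}$. For $\mathbf z''=\sum_\ell\mathbf z_\ell''$, the Cauchy–Schwarz inequality then gives $h^{-2}|\mathbf z''|^2\lesssim\sum_\ell4^\ell|\mathbf z''_\ell|^2$. Together with (4.2) and (2.5), this yields $\|h^{-1}Q_h\mathbf z''\|_0\lesssim\|\mathbf v\|_{A_\sigma}$.

By (4.3), the remainder $\mathbf y=\mathbf v-E\mathbf c=(\mathbf v-Q_h\mathbf z)+Q_h\mathbf z''$ satisfies $\|h^{-1}\mathbf y\|_0\lesssim\|\mathbf v\|_{A_\sigma}$. Finally, $\sqrt\sigma\,\|\Lambda\mathbf y\|\le\|\mathbf v\|_{A_\sigma}+\|E\mathbf c\|_{A_\sigma}\lesssim\|\mathbf v\|_{A_\sigma}$. Substitution into (4.1), with (2.4), completes the proof. ∎

### 4.2 The method and its convergence

Let $\hat{\mathbf u}\in\mathbf V_h^0$ be any initial guess, for example zero. The method for (2.2) has three steps.

1. Set $\mathbf u^0=\hat{\mathbf u}-R(B\hat{\mathbf u}+\tilde{\mathbf b}_2)$.
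2. Starting from $\mathbf u^0$, run the preconditioned conjugate gradient recurrences with matrix $\mu A_\sigma$ and right-hand side $\mathbf b_1$. The preconditioning operation is $\mathbf r\mapsto\Pi C_\sigma\Pi^T\mathbf r$. Call the iterates $\mathbf u^k$.
3. Set $p^k=R^T(\mu A_\sigma\mathbf u^k-\mathbf b_1)+c_k\mathbf 1$, choosing $c_k$ so that $p^k$ satisfies the second equation in (2.3).

All search directions lie in $\ker B$, and a residual enters the recurrences only through $\Pi^T\mathbf r$. Step 2 is therefore the ordinary preconditioned conjugate gradient method for the correction $\mathbf u_h-\mathbf u^0$ in $\ker B$.

**Lemma 4.2.** *Let $\hat A$ and $C$ be symmetric positive definite. On $\ker B$, the operator $\Pi C\Pi^T\hat A$ is self-adjoint and positive definite in the $\hat A$ inner product. Its condition number is at most $\|\Pi\|_{\hat A}^2\,\lambda_{\max}(C\hat A)/\lambda_{\min}(C\hat A)$.*

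*Proof.* Self-adjointness is immediate. For $\mathbf v\in\ker B$ put $\mathbf r=\Pi^T\hat A\mathbf v$. The quadratic form of the operator is $\mathbf r^TC\mathbf r$, which lies between $\lambda_{\min}(C\hat A)$ and $\lambda_{\max}(C\hat A)$ times

$$
\mathbf r^T\hat A^{-1}\mathbf r=\sup_{\mathbf y\ne0}\frac{(\mathbf v^T\hat A\Pi\mathbf y)^2}{\|\mathbf y\|_{\hat A}^2}.
$$

This supremum is at most $\|\Pi\|_{\hat A}^2\|\mathbf v\|_{\hat A}^2$. Taking $\mathbf y=\mathbf v$ shows that it is at least $\|\mathbf v\|_{\hat A}^2$. ∎

**Theorem 4.3.** *There are $C_*>0$ and $\theta\in(0,1)$, depending only on $\Omega$ and the shape-regularity of the mesh, such that the following holds for all $\mu>0$, $\sigma\ge0$, $\rho>0$, all $\mathbf w$ with $\gamma\ne0$, all data, and all $k\ge0$.*

1. *The pair $(\mathbf u^k,p^k)$ satisfies the second block equation of (2.2) exactly.*
2. *The velocity $\mathbf u^k$ is unchanged when $\mathbf f$ is replaced by $\mathbf f+\nabla\psi$, with $\psi\in H^1(\Omega)$.*
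3. *The errors satisfy*
$$
\|\mathbf u_h-\mathbf u^k\|_{A_\sigma}+\frac{\inf_{c\in\mathbb R}\|p_h-p^k-c\|}{\mu(1+\sigma)^{1/2}}\le C_*\theta^k\|\mathbf u_h-\hat{\mathbf u}\|_{A_\sigma}. \tag{4.4}
$$
4. *After an $O(N\log N)$ setup, $(\mathbf u^k,p^k)$ is computed in $O((k+1)N)$ operations.*

*Proof.* Since $B\hat{\mathbf u}+\tilde{\mathbf b}_2\perp\mathbf 1$, Proposition 3.4 gives $-B\mathbf u^0=\tilde{\mathbf b}_2$. Step 2 preserves this identity, and Step 3 enforces the other equation in (2.3). This proves the first assertion.

The velocity iterates depend on $\mathbf b_1$ only through $\Pi^T\mathbf b_1$, and $\Pi^TB^T=0$. This proves the second.

By Lemmas 4.1 and 4.2 and (3.10), the condition number in Step 2 is bounded by a constant $\kappa_*>1$. The standard conjugate gradient estimate gives

$$
\|\mathbf u_h-\mathbf u^k\|_{A_\sigma}\le2\theta^k\|\mathbf u_h-\mathbf u^0\|_{A_\sigma},\qquad\theta=\frac{\sqrt{\kappa_*}-1}{\sqrt{\kappa_*}+1}.
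$$

Since $\mathbf u_h-\mathbf u^0=\Pi(\mathbf u_h-\hat{\mathbf u})$, the velocity bound follows from (3.10). The first block equation and (3.11) show that $p_h-p^k$ equals $\mu R^TA_\sigma(\mathbf u_h-\mathbf u^k)$ up to a constant. The pressure bound then follows from (3.11).

The cost is given by Proposition 3.4 and Lemma 4.1. ∎

The right-hand side of (4.4) contains no pressure. Reducing the velocity error by a factor $\epsilon\in(0,1)$ costs $O(N\log(2/\epsilon))$ operations, however large $\|p_h\|/\mu$ may be. The regularization enters only through (2.3), so the bound is the same for pinning and for mean-zero enforcement.

Lemma 4.2 also applies to the matrix of $\int_\Omega\omega|\nabla_w\mathbf v|^2$, where the viscosity $\omega$ is a Muckenhoupt weight of exponent two. By Proposition 3.4, any symmetric positive definite preconditioner for that unconstrained matrix gives one for the constrained problem, with a bounded loss.

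## 5 Other solvers, nearly singular systems, and other elements

In this section $\sigma=0$. We first show that an existing solver can be made pressure-robust without changing it.

**Proposition 5.1.** *Suppose that a solver, applied to (2.2) with any data satisfying $\mathbf 1^T\mathbf b_2=0$, returns a velocity $\tilde{\mathbf u}$ with*

$$
\mu\|\mathbf u_h-\tilde{\mathbf u}\|_A\le\epsilon\big(\mu\|\mathbf u_h\|_A+\inf_c\|p_h-c\|\big).
$$

*For general data, apply it to $(\Pi^T\mathbf b_1,\tilde{\mathbf b}_2)$ and put $\mathbf u^*=\tilde{\mathbf u}-R(B\tilde{\mathbf u}+\tilde{\mathbf b}_2)$. Then $-B\mathbf u^*=\tilde{\mathbf b}_2$, the velocity $\mathbf u^*$ is unaffected by gradient forces, and $\|\mathbf u_h-\mathbf u^*\|_A\lesssim\epsilon\|\mathbf u_h\|_A$. The extra cost after setup is $O(N)$.*

*Proof.* The vector $\Pi^T\mathbf b_1=\mathbf b_1-B^TR^T\mathbf b_1$ is unaffected by gradient forces. The modified problem has the same velocity $\mathbf u_h$, and its pressure is $p_h+R^T\mathbf b_1$ up to a constant. By (3.11), this pressure equals $\mu R^TA\mathbf u_h$ up to a constant, and its norm modulo constants is $O(\mu\|\mathbf u_h\|_A)$.

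Thus $\|\mathbf u_h-\tilde{\mathbf u}\|_A\lesssim\epsilon\|\mathbf u_h\|_A$. Since $\mathbf u_h-\mathbf u^*=\Pi(\mathbf u_h-\tilde{\mathbf u})$, Proposition 3.4 finishes the proof. ∎

Augmented Lagrangian and iterated penalty methods require solves with the nearly singular matrix $A+\lambda B^TM^{-1}B$; see [7]. The projection gives a robust preconditioner for it without the mesh hierarchy used in [20].

**Proposition 5.2.** *Let $C$ be the matrix of Lemma 4.1 for $\sigma=0$. The matrix $\Pi C\Pi^T+(1+\lambda)^{-1}C$ is spectrally equivalent to $(A+\lambda B^TM^{-1}B)^{-1}$, uniformly in $\lambda\ge0$ and the mesh. After setup, it costs $O(N)$ operations.*

*Proof.* As in (4.1), the quadratic form of its inverse at $\mathbf v$ is equivalent to

$$
\min\{\|\mathbf y_0\|_A^2+(1+\lambda)\|\mathbf y_1\|_A^2:\ \mathbf v=\Pi\mathbf y_0+\mathbf y_1\}.
$$

This minimum controls $\|\mathbf v\|_A^2+\lambda\|B\mathbf v\|_{M^{-1}}^2$, because $\Pi$ is bounded and $B\mathbf v=B\mathbf y_1$. The choice $\mathbf y_0=\mathbf v$, $\mathbf y_1=RB\mathbf v$ gives the converse. The cost follows from Proposition 3.4 and Lemma 4.1. ∎

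Finally, the projection extends to other finite elements.

**Proposition 5.3.** *Let $\mathbf V_h\subset H_0^1(\Omega)^d$ be a finite element space of fixed degree, and let $W_h$ be the continuous or discontinuous piecewise polynomials of degree $r$. Suppose that a linear map $\mathcal F:H_0^1(\Omega)^d\to\mathbf V_h$ satisfies*

$$
(\nabla\cdot(\mathcal F\mathbf z-\mathbf z),\eta)=0\quad(\eta\in W_h),\qquad\|\nabla\mathcal F\mathbf z\|\lesssim\|\nabla\mathbf z\|,
$$

*and is computed from the moments of $\mathbf z$ in $O(N)$ linear operations. Then the discrete divergence has an exact right inverse on functionals vanishing on constants, uniformly bounded from the dual of $(W_h,\|\cdot\|)$ to $H_0^1(\Omega)^d$. After setup, this inverse and its transpose cost $O(N)$ operations.*

*Proof.* For each nodal basis function $\eta_i$ of $W_h$, choose one element of its support. Let $\eta_i^*$ be the corresponding $L^2$-dual basis function on that element, extended by zero. Given a functional $m$, put $q=\sum_im(\eta_i)\eta_i^*$.

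Then $(q,\eta)=m(\eta)$ on $W_h$, and scaling gives $\|q\|\lesssim\|m\|_{W_h'}$. If $m(1)=0$, then $\int_\Omega q=0$. By Theorem 3.3, the map $m\mapsto\mathcal F\mathcal Rq$ has the required properties. ∎

The usual Fortin operators of the MINI and Bernardi–Raugel elements have this form. Lemma 4.2 applies to the resulting projections without change.

## 6 Conclusions

On every shape-regular simplicial mesh of a fixed Lipschitz polygon or polyhedron, the divergence constraint of the lowest-order WG scheme can be imposed exactly and stably in linear time. This gives a solver whose velocity iterates satisfy the discrete continuity equation, ignore gradient forces, and converge uniformly in the mesh, viscosity, time step, and regularization. Proposition 2.1 shows that the standard block preconditioned Krylov methods, started from zero, lack this uniformity in the velocity error. Proposition 5.1 shows how the same projection repairs such solvers.

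The results concern exact arithmetic and Dirichlet conditions on the whole boundary. The constants depend on the domain and have not been optimized. No numerical experiments are reported, and the practical size of the constants remains to be studied.

## Appendix A: Proof of Proposition 2.1

Put $G=A^{-1}B^T$ and $T_h=M^{-1}BG$. The matrix $T_h$ is self-adjoint in the $L^2$ inner product of pressures.

*The spectrum.* For $\eta\in L^2(\Omega)$, let $\mathbf y\in H_0^1(\Omega)^2$ solve $(\nabla\mathbf y,\nabla\mathbf v)=(\eta,\nabla\cdot\mathbf v)$ for all $\mathbf v\in H_0^1(\Omega)^2$, and put $\mathcal S\eta=\nabla\cdot\mathbf y$. Costabel, Crouzeix, Dauge, and Lafranche [5] proved that, on the square, the essential spectrum of the bounded self-adjoint operator $\mathcal S$ contains $[\frac12-\frac1\pi,\frac12+\frac1\pi]$. In particular it contains $[\frac14,\frac34]$.

Let $\eta$ be smooth, with element averages $\eta_h$. By convexity $\mathbf y\in H^2(\Omega)^2$, and $\boldsymbol\tau=\nabla\mathbf y-\eta I$ is divergence-free. Its rowwise Raviart–Thomas interpolant $\boldsymbol\tau_h$ is then also divergence-free, so $(\boldsymbol\tau_h,\nabla_w\mathbf v)=0$ for $\mathbf v\in\mathbf V_h^0$. Consequently

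$$
\mathbf v^TA(Q_h\mathbf y-G\eta_h)=(\nabla\mathbf y-\eta_hI-\boldsymbol\tau_h,\nabla_w\mathbf v).
$$

It follows that $\|Q_h\mathbf y-G\eta_h\|_A\to0$, and hence $T_h\eta_h\to\mathcal S\eta$, as $\max_Kh_K\to0$. Applying this to smooth approximate eigenfunctions shows that the distance from any point of $[\frac14,\frac34]$ to the spectrum of $T_h$ tends to zero.

Consider the nodes $\frac12+\frac14\cos(i\pi/k)$, $0\le i\le k$. The values $l_i(0)$ of their Lagrange polynomials alternate in sign. Hence $\sum_i|l_i(0)|$ is the value at $2$ of the Chebyshev polynomial of degree $k$, which is less than $4^k$.

On a sufficiently fine mesh, $T_h$ therefore has distinct eigenvalues $\lambda_0,\dots,\lambda_k\ge1/5$ whose Lagrange polynomials, again denoted by $l_i$, satisfy $\sum_i|l_i(0)|\le4^k$. Let $\eta_i$ be corresponding orthonormal eigenvectors. They have mean zero. Define

$$
\psi_h=\sum_i\sqrt{\nu_i}\,\eta_i,\qquad\nu_i=\frac{|l_i(0)|}{\sum_n|l_n(0)|}.
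$$

Then $\|\psi_h\|=1$. For every polynomial $\alpha$ of degree at most $k$, interpolation and the Cauchy–Schwarz inequality give

$$
\alpha(0)^2\le16^k\sum_i\nu_i\alpha(\lambda_i)^2\le5\cdot16^k\,\|G\alpha(T_h)\psi_h\|_A^2 . \tag{A.1}
$$

*The force.* A fine mesh has an interior vertex. The curl of its hat function equals $\Lambda\mathbf v$ for some $\mathbf v\in\ker B$, so some smooth force $\mathbf f_0$ produces a nonzero discrete velocity $\mathbf z$ at viscosity one. Normalize so that $\|\mathbf z\|_A=1$.

Every piecewise constant function is the element average of a smooth function. We may thus subtract a smooth gradient from $\mathbf f_0$ to make its discrete pressure zero, and choose a smooth $\psi$ with averages $\psi_h$. For $\mathbf f=\mu\mathbf f_0+\nabla\psi$,

$$
\mathbf b_1=\mu A\mathbf z-B^T\psi_h,\qquad\mathbf u_h=\mathbf z,\qquad p_h=\psi_h .
$$

*The Krylov space.* The regularization term vanishes on pressures of mean zero, and $\hat S^{-1}=M^{-1}$ on the range of $B$. For polynomials $\alpha$ and $\beta$, write

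$$
[\alpha,\beta]=\big(\alpha(0)\mu\mathbf z-G\alpha(T_h)\psi_h,\ \ T_h\beta(T_h)\psi_h\big).
$$

With $t$ denoting the polynomial variable, direct multiplication gives

$$
\begin{aligned}
\mathcal P_d^{-1}(\mathbf b_1,0)&=[1,0],&\qquad\mathcal P_d^{-1}\mathcal A[\alpha,\beta]&=[\alpha+t\beta,\ \alpha],\\
\mathcal P_t^{-1}(\mathbf b_1,0)&=[1,1],&\mathcal P_t^{-1}\mathcal A[\alpha,\beta]&=[\alpha+t\beta,\ t\beta].
\end{aligned}
$$

Every vector in either Krylov space therefore has the form $[\alpha,\beta]$ with $\deg\alpha<k$. Since $\mathbf z$ is $A$-orthogonal to the range of $G$, (A.1) and $\mu\le4^{-k-1}$ give

$$
\|\mathbf u_h-\tilde{\mathbf u}\|_A^2=(1-\alpha(0))^2+\mu^{-2}\|G\alpha(T_h)\psi_h\|_A^2\ge(1-\alpha(0))^2+3\alpha(0)^2\ge\tfrac34 .
$$

This proves the proposition. ∎
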